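# On the Domination of Conic Relaxations by Linear Programs for MAP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum a posteriori (MAP) estimation in a discrete pairwise random field is NP-hard, and is often approached through convex relaxations. Kumar, Kolmogorov and Torr showed that the standard linear programming relaxation, LP-S, dominates the second order cone programming (SOCP) and quadratic programming (QP) relaxations defined on edges and trees. We extend this result to every graph, using a covering condition on the constraint matrices. The condition is sufficient for any number $h$ of labels. For $h=2$ it is also necessary, so it determines exactly which of these relaxations are dominated. For general $h$ it is necessary up to a factor $h$, and deciding domination is coNP-complete for every fixed $h\ge3$.

We then consider the Sherali–Adams relaxation with clusters of $r$ variables. We prove that it dominates all these SOCP relaxations on a graph, for all label sets, if and only if the treewidth is less than $r$. For two labels, some fixed $r$ suffices on a class of graphs if and only if the class has bounded treewidth. For non-negative distance functions, we also find all sign patterns of the weights for which LP-S dominates the basic semidefinite relaxation. Finally, we confirm the conjecture of Kumar et al. that cycle inequalities, added to LP-S, are stronger than their SOCP-C constraints.

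## 1 Introduction

Many problems in vision and learning ask for a labelling of minimum energy in a discrete random field. Several convex relaxations of this problem are available, and conic ones are usually more expensive to solve than linear ones. It is therefore useful to know when a conic relaxation cannot give a better bound than a linear program.

Kumar, Kolmogorov and Torr [8] proved that LP-S strictly dominates the relaxations SOCP-MS [10] and QP-RL [13]. They extended the domination to constraints defined on trees and, under sign restrictions, on non-overlapping even cycles. These conditions are sufficient only. In this paper we look for conditions which are also necessary. We begin by describing the relaxations.

### 1.1 Integer Programming Formulation

Let $G=(V,E)$ be a graph on $n$ variables, each taking a label in $\{0,\dots,h-1\}$, where $h\ge2$. For real potentials $\theta$, the energy of a labelling $f$ is
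$$\sum_{a\in V}\theta_{a;f(a)}+\sum_{ab\in E}\theta_{ab;f(a)f(b)} .$$
Let $z^f\in\{0,1\}^{nh}$ be the indicator vector of $f$, so that $z^f_{a;i}=1$ exactly when $f(a)=i$. With $y=z^f$ and $Y=yy^\top$, the energy equals
$$\Phi(y,Y)=\sum_{a,i}\theta_{a;i}\,y_{a;i}+\sum_{ab\in E}\sum_{i,j}\theta_{ab;ij}\,Y_{ab;ij}.$$
We write $y_a$ and $Y_{ab}$ for the blocks of $y$ and $Y$. Unless stated otherwise, the relaxations minimize $\Phi$ and include the constraints
$$y_a\ge0,\qquad \sum_i y_{a;i}=1,\qquad Y=Y^\top,\qquad Y_{aa}=\operatorname{diag}(y_a).\tag{1}$$
Throughout, $\Gamma=Y-yy^\top$, the symbol $\bullet$ is the Frobenius inner product, and $\mathbf e_i$ is a unit vector. The $\pm1$ variables of [8] are given by $x=2y-\mathbf 1$ and $X-xx^\top=4\Gamma$.

### 1.2 Linear Programming Relaxations

The LP-S relaxation [16] requires that, for every edge $ab$, the block $Y_{ab}$ is a probability distribution with marginals $y_a$ and $y_b$.

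For $r\ge2$, the Sherali–Adams relaxation LP-$r$ [18] has a distribution over the labellings of each set of at most $r$ variables. These distributions agree on intersections, and $y_a$ and $Y_{ab}$ are their marginals. Thus LP-2 is equivalent to LP-S.

**Properties of LP-$r$:**

- It is exact when the treewidth of $G$ is less than $r$ [20].
- With unrestricted label sets, treewidth also governs the failure of exactness. Carbonnel, Romero and Živný [4], building on [2], proved this using brambles. For two labels the treewidth condition is not necessary [15].
- On some graphs it is much weaker than semidefinite programming, even for $r=n^{\Omega(1)}$ [5]. At polynomial levels it nevertheless obtains non-trivial approximations for MAXCUT [6, 11].

### 1.3 Second Order Cone and Semidefinite Relaxations

A matrix $C\succeq0$ defines the second order cone (SOC) constraint $y^\top Cy\le C\bullet Y$, that is,
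$$C\bullet\Gamma\ge0.\tag{2}$$
Let $\mathcal C$ be a finite set of such matrices. The relaxation SOCP($\mathcal C$) imposes (1), the bounds $|X_{ab;ij}|\le1$ on edges, and (2) for all $C\in\mathcal C$. A bound on any other entry $X_{uv}$ can be enforced by including the matrices $(\mathbf e_u\pm\mathbf e_v)(\mathbf e_u\pm\mathbf e_v)^\top$ in $\mathcal C$. SOCP-MS uses these matrices for the entries on edges. The semidefinite relaxation SDP imposes (1) and $\Gamma\succeq0$, which give (2) and all the bounds.

In [8], only the diagonal entries of the equation $Y_{aa}=\operatorname{diag}(y_a)$ are imposed. We denote these weaker, basic versions by SOCP$_0(\mathcal C)$ and SDP$_0$.

We call $C\succeq0$ *local* if $C_{ab}=0$ for all distinct non-adjacent $a,b$. A local matrix is *plain* if, in addition, every block $C_{aa}$ is diagonal.

### 1.4 Quadratic Programming Relaxations

Let $C$ be plain and let the pairwise potentials be $\theta_{ab}=2C_{ab}$. The relaxation QP($C$) minimizes the convex function
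$$\sum_{a,i}(\theta_{a;i}-C_{aa;ii})\,y_{a;i}+y^\top Cy\;=\;\Phi(y,Y)-C\bullet\Gamma\tag{3}$$
over probability vectors $y_a$. QP-RL corresponds to choosing the diagonal $C_{uu}=\sum_{v\ne u}|C_{uv}|$.

## 2 Comparing Relaxations

Fix $G$ and $h$. As in [8], a relaxation A *dominates* B if its optimal value is at least that of B for every $\theta$. The domination is *strict* if B does not dominate A. For QP($C$) the pairwise potentials are fixed by $C$, and the comparison is over all unary potentials.

We say that LP-$r$ *implies* a local matrix $C$ if (2) holds at all its feasible points.

**Lemma 2.1:** Let $r\ge2$.

(a) LP-$r$ dominates SOCP($\mathcal C$) if and only if it implies every local matrix which is a non-negative combination of $\mathcal C$. It dominates SDP if and only if it implies every local matrix.

(b) The same holds for SOCP$_0(\mathcal C)$ and SDP$_0$, with "plain" in place of "local".

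(c) LP-$r$ dominates QP($C$) if and only if it implies $C$.

**Proof:** Suppose that the stated matrices are implied, and take a feasible point of LP-$r$. Keep $y$, the diagonal blocks and the edge blocks, and regard the other blocks of $\Gamma$ as unknowns. They do not affect $\Phi$, and the constraints (2) are linear in them.

By Farkas' lemma, these constraints are solvable unless some non-negative combination contains no unknown and is violated. Such a combination is local, so this cannot happen. For SDP, project the positive semidefinite cone onto the retained blocks. The image is closed, since the diagonal is retained, and its dual cone consists of the local matrices. Hence the retained blocks have a positive semidefinite completion.

For (b), treat the off-diagonal entries of each $\Gamma_{aa}$ as unknowns too. For (c), use (3).

Conversely, suppose that one of the stated matrices $C$ violates (2) at a feasible point $(y^*,Y^*)$ of LP-$r$. Consider
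$$C\bullet Y-2y^{*\top}Cy+y^{*\top}Cy^*=C\bullet\Gamma+(y-y^*)^\top C(y-y^*).\tag{4}$$
Under (1), the left side equals $\Phi$ for suitable potentials with $\theta_{ab}=2C_{ab}$. If $C$ is plain, this uses only the diagonal of $Y_{aa}$. The function (4) is negative at $(y^*,Y^*)$ and non-negative wherever (2) holds. The corresponding objective (3) is $(y-y^*)^\top C(y-y^*)\ge0$. Thus domination fails in each case. ∎

### 2.1 Our Results

In section 3 we show that LP-S implies every matrix satisfying a covering condition, and that for two labels it implies no others. This contains Theorems 1 and 4 of [8]. We also prove that, unless P = NP, no exact polynomial time test exists for three or more labels. In section 4 we extend Theorem 5 of [8] from non-overlapping cycles to the whole of SDP$_0$ on balanced graphs, and prove a converse.

In section 5 we determine the graphs on which LP-$r$ dominates all the above relaxations for all label sets. The known results on exactness do not decide this question, since an LP can be inexact and still dominate a conic relaxation. We show that when the treewidth is at least $r$, a single SOC constraint already beats LP-$r$ on some instance. Section 6 settles the conjecture of [8] on cycle inequalities.

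## 3 LP-S vs. SOCP and QP Relaxations on Arbitrary Graphs

### 3.1 Notation

For an unordered pair $p=\{i,i'\}$ of distinct labels, let $\delta_p=\mathbf e_i-\mathbf e_{i'}$. Its sign will not matter. Given a local matrix $C$, define the *budgets* and *demands*
$$\beta_a(p)=\delta_p^\top C_{aa}\delta_p,\qquad \gamma_{ab}(p,q)=2\,|\delta_p^\top C_{ab}\delta_q| .$$
We say that $C$ is *$\rho$-covered* if there are numbers $m_{ab}(p)\ge0$, for all ordered pairs of neighbours and all $p$, such that
$$\sum_{b:\,ab\in E}m_{ab}(p)\le\beta_a(p)\qquad\text{for all }a,p,\tag{5}$$
$$m_{ab}(p)+m_{ba}(q)\ge\rho\,\gamma_{ab}(p,q)\qquad\text{for all }ab\in E\text{ and all }p,q.\tag{6}$$
Thus each variable shares its budget among its edges, and the two ends of an edge together meet its demand. *Covered* means 1-covered. This condition is a linear system of polynomial size. When $h=2$ there is only one pair of labels, and we write $\beta_a$ and $\gamma_{ab}$.

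### 3.2 The Constraints Implied by LP-S

**Theorem 1:** Let $G$ be any graph and let $C$ be a local matrix.

(i) If $C$ is covered, then LP-S implies $C$.

(ii) For $h=2$, LP-S implies $C$ if and only if $C$ is covered. This holds if and only if
$$\sum_{ab\in E:\ a,b\in S}\gamma_{ab}\le\sum_{a\in S}\beta_a\qquad\text{for all }S\subseteq V,\tag{7}$$
which can be tested by one minimum cut computation.

(iii) For every $h$, if LP-S implies $C$, then $C$ is $(1/h)$-covered.

**Proof of (i):** Fix a feasible point of LP-S, and put $\omega_a(\{i,i'\})=y_{a;i}\,y_{a;i'}$. The following lemma uses the classical expression of a covariance through two independent copies.

**Lemma 3.1:** We have $C_{aa}\bullet\Gamma_{aa}=\sum_p\omega_a(p)\beta_a(p)$. If $m\ge0$ satisfies (6) with $\rho=1$, then for every edge $ab$,
$$2\,C_{ab}\bullet\Gamma_{ab}\ge-\sum_p\omega_a(p)\,m_{ab}(p)-\sum_q\omega_b(q)\,m_{ba}(q).$$

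**Proof:** Let $I,I'$ be independent samples from $y_a$, and let $\Delta_a=\mathbf e_I-\mathbf e_{I'}$. Then $2\Gamma_{aa}=\mathbb E[\Delta_a\Delta_a^\top]$, and $\{I,I'\}=p$ with probability $2\omega_a(p)$. This gives the identity.

For an edge, draw $(I,J)$ and $(I',J')$ independently from $Y_{ab}$, and let $\Delta_b=\mathbf e_J-\mathbf e_{J'}$. Then $2\,C_{ab}\bullet\Gamma_{ab}=\mathbb E[\Delta_a^\top C_{ab}\Delta_b]$. Define $m$ to be zero on singletons. For every outcome,
$$\Delta_a^\top C_{ab}\Delta_b\ge-\tfrac12\big(m_{ab}(\{I,I'\})+m_{ba}(\{J,J'\})\big).$$
Indeed, the left side is zero if $I=I'$ or $J=J'$, and otherwise (6) applies. Taking expectations proves the lemma. ∎

Summing over variables and edges, and using (5), we obtain
$$C\bullet\Gamma\ge\sum_{a,p}\omega_a(p)\Big(\beta_a(p)-\sum_b m_{ab}(p)\Big)\ge0 .$$

**Proof of (ii):** Suppose that $C$ is implied. We test it at half-integral points, as is done for bilinear functions in [3, 9]. Given $S$, let $y_a=(\frac12,\frac12)$ for $a\in S$ and $y_a=(1,0)$ otherwise. On an edge inside $S$, let $Y_{ab}=y_ay_b^\top\pm\frac14\delta\delta^\top$, with the sign opposite to that of $\delta^\top C_{ab}\delta$. On the other edges, let $Y_{ab}=y_ay_b^\top$. This point is feasible, and $4\,C\bullet\Gamma$ is the right side of (7) minus its left side. Hence (7) holds.

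Now form a network with one node for each edge and each variable. Join the source to $ab$ with capacity $\gamma_{ab}$, join $ab$ to $a$ and to $b$ with infinite capacity, and join $a$ to the sink with capacity $\beta_a$. Among the cuts whose source side contains exactly the variables in $S$, the least capacity is
$$\sum_{ab\not\subseteq S}\gamma_{ab}+\sum_{a\in S}\beta_a .$$
So (7) holds exactly when a maximum flow saturates all arcs leaving the source. In that case, let $m_{ab}$ be the flow from $ab$ to $a$. These numbers show that $C$ is covered, and (i) completes the equivalence.

**Proof of (iii):** Suppose that $C$ is not $(1/h)$-covered. Farkas' lemma gives non-negative numbers $\pi_a(p)$ and $\pi_{ab}(p,q)$ such that, on every edge,
$$\sum_q\pi_{ab}(p,q)\le\pi_a(p),\qquad\sum_p\pi_{ab}(p,q)\le\pi_b(q),\tag{8}$$
and
$$\Lambda:=\sum_{a,p}\pi_a(p)\beta_a(p)-\frac1h\sum_{ab\in E}\sum_{p,q}\pi_{ab}(p,q)\gamma_{ab}(p,q)<0 .$$

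For each labelling $f$ we construct a feasible point close to $z^f$. Let $\eta>0$ be small. For $i\ne f(a)$ put $y_{a;i}=\eta\,\pi_a(\{i,f(a)\})$, and give the remaining mass to $f(a)$. For $i\ne f(a)$ and $j\ne f(b)$ put
$$Y_{ab;ij}=\begin{cases}\eta\,\pi_{ab}(\{i,f(a)\},\{j,f(b)\})&\text{if }(\mathbf e_i-\mathbf e_{f(a)})^\top C_{ab}(\mathbf e_j-\mathbf e_{f(b)})<0,\\0&\text{otherwise.}\end{cases}$$
The marginals determine the other entries of $Y_{ab}$. The entry $(f(a),f(b))$ is $1-O(\eta)$, and the rest are non-negative by (8). So one sufficiently small $\eta$ makes the point feasible for every $f$.

Let $W=\Gamma+(y-z^f)(y-z^f)^\top$, the second moment about $z^f$. Since $C\succeq0$, we have $C\bullet\Gamma\le C\bullet W$. Moreover,
$$C\bullet W=\sum_a\sum_{i\ne f(a)}y_{a;i}\,\beta_a(\{i,f(a)\})-\sum_{ab\in E}\ \sum_{i\ne f(a),\,j\ne f(b)}Y_{ab;ij}\,\gamma_{ab}(\{i,f(a)\},\{j,f(b)\}).$$
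Choose $f$ uniformly at random. The term $\eta\,\pi_a(p)\beta_a(p)$ occurs with probability $2/h$. If $\gamma_{ab}(p,q)>0$, exactly two of the four choices of $(f(a),f(b))\in p\times q$ give a negative sign. Hence the term $\eta\,\pi_{ab}(p,q)\gamma_{ab}(p,q)$ occurs with probability $2/h^2$. The mean of $C\bullet W$ is therefore $2\eta\Lambda/h<0$, and for some $f$ the point violates (2). ∎

**Corollary 1:** Let $G$ have at least one edge. If every local non-negative combination of $\mathcal C$ is covered, then LP-S strictly dominates SOCP($\mathcal C$). The same holds for SOCP$_0(\mathcal C)$ with "plain" in place of "local". If $C$ is plain and covered, then LP-S dominates QP($C$). For $h=2$, each of these conditions is also necessary for domination.

**Proof:** By Lemma 2.1 and Theorem 1, only strictness remains. Let $\theta_{ab;11}=1$ on one edge, and let all other potentials vanish. The value of LP-S is 0.

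Take $y_a=y_b=\frac34\mathbf e_0+\frac14\mathbf e_1$, and give every other variable label 0. Take $\Gamma=ss^\top$, where $s_a=-s_b=\frac{\sqrt3}4(\mathbf e_1-\mathbf e_0)$ and the other blocks of $s$ vanish. This point is feasible for SDP, and hence for all the SOCP relaxations. Its value is $\frac1{16}-\frac3{16}<0$. ∎

We now recover the results of [8] on edges and trees. Covered matrices form a convex cone, because budgets are additive and demands are subadditive. A positive semidefinite matrix supported on the variables of one edge is covered by $m_{ab}=\beta_a$ and $m_{ba}=\beta_b$. This accounts for SOCP-MS and QP-RL.

A positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on its cliques [1]. Hence a local matrix is covered whenever its non-zero edge blocks form a forest. The proof of [8, Theorem 4] assumes that the non-edge entries used by one tree are not constrained elsewhere. Under this assumption, a local combination splits into one local matrix for each tree, and is therefore covered.

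**Example:** Let $G$ be the complete graph on $\{0,\dots,n-1\}$. Let $C=vv^\top$, where $v_{a;1}=3^a$ and all other entries vanish. The non-zero budgets are $9^a$ and the non-zero demands are $2\cdot3^{a+b}$. Charge every edge to its larger end. Since $\sum_{a<b}2\cdot3^{a+b}<9^b$, the matrix is covered. It has rank one, so it is not a sum of positive semidefinite matrices with smaller supports. Thus Theorem 1 applies to constraints on arbitrarily large cliques which are not combinations of constraints supported on trees or cycles.

### 3.3 Three or More Labels

**Theorem 2:** For every fixed $h\ge3$, it is coNP-complete to decide, given $G$ and a rational local matrix $C$, whether LP-S dominates SOCP($\{C\}$).

**Proof:** By Lemma 2.1, the question is whether $C$ is implied. The function $C\bullet\Gamma$ is concave on the LP-S polytope. If it is negative somewhere, it is negative at a vertex. So the problem is in coNP.

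We reduce from MAXCUT. Let $F$ be a graph on $k$ vertices and let $\tau\ge1$ be an integer. We ask whether $F$ has a cut with more than $\tau$ edges. Let $K$ be the least power of two with $K\ge k^4$. Let $A$ be the Kronecker product of the adjacency matrix of $F$ with the symmetric Sylvester–Hadamard matrix of order $K$. (Hadamard signs play a related role in [3].) Then $A$ has order $N=kK$, and $\|A\|\le k\sqrt K$.

Let $F'$ be the graph of non-zero entries of $A$. It has $K$ copies of each vertex of $F$. The size of a cut of $F'$ is multilinear in the numbers of copies placed on one side. Hence the maximum cut of $F'$ is $K^2$ times that of $F$.

Obtain $G$ from $F'$ by adding a variable $o$ adjacent to all others. Write $s=z_{o;1}$, $u_a=z_{a;1}$ and $v_a=z_{a;2}$. Put $\kappa=2K\tau/k$ and $M=2\kappa+8N$, and define
$$z^\top Cz=M\sum_{a\ne o}(s-u_a+v_a)^2+\kappa(\|u\|^2+\|v\|^2)+2u^\top Av .$$
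Since $\kappa\ge\|A\|$, this matrix is positive semidefinite. It is local by construction.

At a feasible point of LP-S, let $D_a$ be the variance of $Z_a=s-u_a+v_a$ under $Y_{oa}$. Then
$$C\bullet\Gamma=M\sum_aD_a+\kappa\sum_a(\operatorname{Var}u_a+\operatorname{Var}v_a)+2\sum_{ab\in E(F')}A_{ab}\big(\operatorname{Cov}(u_a,v_b)+\operatorname{Cov}(v_a,u_b)\big).\tag{9}$$

**Case I:** *Some cut $(S,\bar S)$ of $F'$ has $\ell>K^2\tau$ edges.* Let $s$ be a fair bit. On the edge $oa$, set $(u_a,v_a)=(s,0)$ if $a\in S$, and $(u_a,v_a)=(0,1-s)$ otherwise. Then $D_a=0$. On a cut edge with $a\in S$, couple the fair bits $u_a$ and $v_b$ to have covariance $-A_{ab}/4$. Use product distributions on the other edges. Since $\kappa N=2K^2\tau$, the value of (9) is $(\kappa N-2\ell)/4<0$.

**Case II:** *Every cut of $F'$ has at most $K^2\tau$ edges.* Take any feasible point, and let $\nu=\operatorname{Var}s$. Let $\zeta_a$ be a most likely value of the integer $Z_a$, and let $Z_a'$ be an independent copy of $Z_a$. Then
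$$\Pr(Z_a\ne\zeta_a)\le\Pr(Z_a\ne Z_a')\le\mathbb E(Z_a-Z_a')^2=2D_a .$$
On the events $Z_a=-1,0,1,2$, the pair $(u_a,v_a)$ equals $(1-s,0)$, $(s,0)$, $(0,1-s)$, $(0,s)$ respectively. The variance of a bit is a 1-Lipschitz function of its mean. Hence one of $u_a,v_a$ has variance within $2D_a$ of $\nu$, and the other has variance at most $2D_a$. Put $a\in S$ if the former is $u_a$, that is, if $\zeta_a\le0$. Let $\ell$ be the size of the resulting cut.

For two bits, the absolute covariance is at most the smaller variance. Therefore
$$|\operatorname{Cov}(u_a,v_b)|+|\operatorname{Cov}(v_a,u_b)|\le\nu\,\mathbf 1[ab\text{ is cut}]+4(D_a+D_b).$$
Substituting in (9) gives
$$C\bullet\Gamma\ge\nu(\kappa N-2\ell)+(M-2\kappa-8N)\sum_aD_a\ge0 .$$
So $C$ is implied exactly when $F$ has no cut with more than $\tau$ edges. ∎

## 4 LP-S vs. SDP$_0$ under Sign Restrictions

We now take pairwise potentials $\theta_{ab;ij}=w(a,b)\,d(i,j)$, where $d$ is any non-negative function. Fix a sign $\sigma_{ab}\in\{-1,1\}$ on each edge. We call the signs *balanced* if every cycle has an even number of positive edges.

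**Theorem 3:** The following are equivalent.

(a) The signs are balanced.

(b) The value of LP-S is at least that of SDP$_0$, for all $h$, all unary potentials, all $d\ge0$ and all weights with $\sigma_{ab}w(a,b)\ge0$.

**Proof:** For (a)⇒(b) we use the rank one construction of Kim and Kojima [7]; see also [19]. Balance gives signs $\epsilon_a$ with $\epsilon_a\epsilon_b=-\sigma_{ab}$ on every edge. Given a feasible point $(y,Y)$ of LP-S, let
$$s_{a;i}=\epsilon_a\sqrt{y_{a;i}(1-y_{a;i})}.$$
Then $(y,\,yy^\top+ss^\top)$ is feasible for SDP$_0$. The Cauchy–Schwarz inequality under $Y_{ab}$ gives $|\Gamma_{ab;ij}|\le|s_{a;i}s_{b;j}|$. Hence
$$\theta_{ab;ij}\,s_{a;i}s_{b;j}=-|\theta_{ab;ij}\,s_{a;i}s_{b;j}|\le\theta_{ab;ij}\,\Gamma_{ab;ij},$$
so the objective has not increased.

Conversely, take a cycle of length $c$ with an odd number of positive edges, and let $D$ be its signed adjacency matrix. The form $z^\top(2I+D)z=\sum_{ab}(z_a+\sigma_{ab}z_b)^2$, summed over the cycle, vanishes only at $z=0$. So $\lambda I+D\succeq0$ for some $\lambda<2$.

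Let $h=2$, and let $C$ be this matrix placed on label 1. The total budget is $\lambda c$ and the total demand is $2c$, so (7) fails. The potentials in (4) then contradict (b). They have $d(i,j)=ij$, with $w=2\sigma$ on the cycle and $w=0$ elsewhere. ∎

For instance, on a 4-connected grid with $w,d\ge0$, LP-S is at least as strong as every relaxation SOCP$_0(\mathcal C)$, however its constraints overlap. Theorem 3 also shows that the remark following [8, Theorem 5], on odd cycles with one positive weight, does not hold for all $d\ge0$.

## 5 Higher Order LP Relaxations vs. SOCP, QP and SDP

### 5.1 Arbitrary Label Sets

**Theorem 4:** For a graph $G$ and an integer $r\ge2$, the following are equivalent.

(a) The treewidth of $G$ is less than $r$.

(b) For every $h$, LP-$r$ dominates SDP, and hence every SOCP($\mathcal C$).

(c) For every $h$ and every plain $C$, LP-$r$ dominates SOCP$_0(\{C\})$.

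(d) For every $h$ and every plain $C$, LP-$r$ dominates QP($C$).

**Proof:** Under (a), LP-$r$ is exact [20], which gives (b). By Lemma 2.1, (b) gives (c) and (d), each of which says that all plain matrices are implied. It remains to find a plain matrix which is not implied when (a) fails.

Call a quadratic form *admissible* if each of its monomials is a square $z_{a;i}^2$, or a product $z_{a;i}z_{b;j}$ with $ab\in E$.

**Lemma 5.1:** Let $f_1,\dots,f_N$ be labellings, with $N\ge2$, such that on every set of at most $r$ variables some $f_t$ is identically 0. Let $U$ be a set of indices $(a;i)$ with $i\ne0$, and let $z^t$ be the restriction of $z^{f_t}$ to $U$. Suppose that $P$ and $R$ are admissible forms on $\mathbb R^U$ such that:

- $P$ is positive semidefinite, with kernel spanned by $z^1,\dots,z^N$;
- $R(\sum_tw_tz^t)=(\sum_tw_t)^2+\|w\|^2/N$ for all $w\in\mathbb R^N$.

Then $R+MP$ is positive definite for large $M$. Its matrix $C$, padded with zeros, is plain and is not implied by LP-$r$.

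**Proof:** The form $R$ is positive definite on the kernel of $P$. So $P$ is bounded away from zero on the compact set of unit vectors where $R\le0$. This gives the first claim, which is Finsler's lemma.

Let $\alpha=1/(N-1)$. Consider the signed measure with weight $\alpha$ on each $f_t$ and weight $-\alpha$ on the all-zero labelling. It has total mass 1. On any set of at most $r$ variables, the negative weight is cancelled by some $f_t$. Its marginals on such sets are therefore consistent probability distributions, and form a feasible point of LP-$r$.

On $U$, this point has $y=\alpha\sum_tz^t$ and $Y=\alpha\sum_tz^tz^{t\top}$. Since $P$ vanishes on the span of the $z^t$,
$$C\bullet\Gamma=\alpha\sum_tR(z^t)-\alpha^2R\Big(\sum_tz^t\Big)=\alpha(N+1)-\alpha^2(N^2+1)=-2\alpha^2<0.\qquad∎$$

Suppose that the treewidth is at least $r$. By the theorem of Seymour and Thomas [17], $G$ has a bramble of order greater than $r$. That is, there are distinct non-empty connected sets $B_1,\dots,B_N\subseteq V$ such that any two intersect or are joined by an edge, and no set of at most $r$ vertices meets them all. In particular $N>r$.

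Let $h=N+1$. Let $f_t$ equal $t$ on $B_t$ and 0 elsewhere. These labellings satisfy the first hypothesis of the lemma. Let $U=\{(a;t):a\in B_t\}$ and
$$P(z)=\sum_t\ \sum_{ab\in E:\ a,b\in B_t}(z_{a;t}-z_{b;t})^2 .$$
Since each $B_t$ is connected, $P$ has the required kernel.

For $s<t$ there is an edge $a_{st}b_{st}$ with $a_{st}\in B_s$ and $b_{st}\in B_t$. This is immediate if the sets are disjoint. If they share a vertex, one of them has at least two vertices, and so contains a neighbour of that vertex. Choose also $a_t\in B_t$, and put
$$R(z)=\Big(1+\frac1N\Big)\sum_tz_{a_t;t}^2+2\sum_{s<t}z_{a_{st};s}\,z_{b_{st};t}.$$
At $z=\sum_tw_tz^t$ we have $z_{a;t}=w_t$ for all $a\in B_t$, so $R$ takes the required value. Lemma 5.1 completes the proof. ∎

### 5.2 Two Labels

The label set in the above proof depends on the bramble and can be large. Two labels suffice when $G$ contains a large grid.

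**Theorem 5:** Let $h=2$ and $r\ge2$. If $G$ contains the $(6r+3)\times(6r+3)$ grid as a minor, then there is a plain matrix $C$ such that LP-$r$ dominates neither SOCP$_0(\{C\})$ nor QP($C$).

**Proof:** Let $N=2r+1$. We first construct a minor $H$ of the $3N\times3N$ grid. Divide the grid into $3\times3$ blocks, indexed by $(s,t)\in\{1,\dots,N\}^2$. Between adjacent blocks, keep only the edge joining the midpoints of the facing sides, and contract it. Within each block, contract each corner into an adjacent midpoint.

Block $(s,t)$ becomes a wheel with hub $o_{st}$ and four rim vertices. We say that its left and right rim vertices belong to *row $s$*, and that its top and bottom rim vertices belong to *column $t$*. Each wheel will act as the familiar planar crossing, in which two values are added and then recovered by subtraction.

Write $z_a$ for $z_{a;1}$. Let $P$ be the sum of the following squares:

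- for $s\ne t$, the terms $(z_{o_{st}}-z_u-z_v)^2$ over the four rim edges $uv$ of block $(s,t)$;
- for $s=t$, the terms $(z_{o_{tt}}-z_u)^2$ over the four rim vertices $u$ of block $(t,t)$.

This form is admissible on $H$. If it vanishes, opposite rim vertices have equal values in every block, and all five values agree in a diagonal block. Its kernel is therefore parameterized by $w\in\mathbb R^N$. The vertices of row $t$, those of column $t$, and $o_{tt}$ have value $w_t$, while $o_{st}$ has value $w_s+w_t$ for $s\ne t$.

Taking $w=\mathbf e_t$ gives a 0/1 vector, and hence a labelling $f_t$. Each vertex is non-zero in at most two of these $2r+1$ labellings. So on any set of at most $r$ vertices, one of them vanishes. Choose a rim edge $u_{st}v_{st}$ in each block with $s<t$, and put
$$R(z)=\Big(1+\frac1N\Big)\sum_tz_{o_{tt}}^2+2\sum_{s<t}z_{u_{st}}z_{v_{st}} .$$
Lemma 5.1 gives a positive definite admissible form on $H$, and a feasible point of LP-$r$ which violates it.

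Now represent $H$ in $G$ by disjoint connected branch sets. Copy the label of each vertex of $H$ to its whole branch set, and give all remaining variables label 0. This turns the violating point into a feasible point on $G$, since $r$ variables meet at most $r$ branch sets.

Move each monomial of the form to a vertex of the corresponding branch set, or to an edge between the two corresponding branch sets. Call the result $R'$. Let $P'$ be the sum of $(z_a-z_b)^2$ over the edges inside branch sets. On the union of the branch sets, $R'$ is positive definite on the kernel of $P'$. Hence $R'+M'P'$ is positive definite there for large $M'$, and defines a plain matrix. Its inner product with the new $\Gamma$ is the same negative number as before. Lemma 2.1 completes the proof. ∎

The proof also applies to any $h>2$, by leaving the extra labels unused. A class of graphs of unbounded treewidth contains arbitrarily large grid minors [14]. Consequently, for each fixed $h\ge2$, some fixed LP-$r$ dominates all the SOCP relaxations on a class of graphs if and only if the class has bounded treewidth. On the $t\times t$ grid, which has treewidth $t$ for $t\ge2$, the least such $r$ satisfies $(t-3)/6<r\le t+1$.

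## 6 Cycle Inequalities vs. SOCP-C

Fix a cycle of length $c\ge3$ in $G$, and one label for each of its variables. In this section $x\in[-1,1]^c$ and $X$ denote the corresponding $\pm1$ variables, and $X_e$ is the entry on an edge $e$ of the cycle. Call $s\in\{-1,1\}^c$ *odd* if $\prod_es_e=-1$.

Let $D$ be a signed adjacency matrix of the cycle for which $s^*=(-D_e)_e$ is odd. Its smallest eigenvalue is $-\lambda$, where $\lambda=2\cos(\pi/c)$. The SOCP-C relaxation of [8] adds to LP-S constraints of the form
$$\varphi(x,X):=(\lambda I+D)\bullet(X-xx^\top)\ge0.\tag{10}$$
It is conjectured in [8, §6.1] that these are weaker than the cycle inequalities
$$\sum_eD_eX_e\ge2-c.\tag{11}$$

We use two results of Padberg [12]. First, the vertices of the two label LP-S polytope have $x\in\{-1,0,1\}^c$. Second, on a cycle, adding the inequalities $\sum_es_eX_e\le c-2$ for all odd $s$ gives the convex hull $\mathcal M$ of the labellings. The second result shows at once that these $2^{c-1}$ inequalities together imply (10). We show that the single inequality (11) is enough.

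**Theorem 6:** On the feasibility region of LP-S, inequality (11) implies (10), and the converse is false.

**Proof:** Merging the unselected labels of each variable maps a feasible point into the two label LP-S polytope of the cycle. Consider a vertex of this polytope. If some $x_k=\pm1$, that variable is constant and the others form a path, so the vertex lies in $\mathcal M$. Otherwise it has the form $\xi_s$, with $x=0$ and $(X_e)_e=s\in\{-1,1\}^c$. This point also lies in $\mathcal M$ unless $s$ is odd.

Let $s\ne s'$ be odd. Exchanging one coordinate in which they differ gives two vectors which are not odd and have the same sum. Hence $(\xi_s+\xi_{s'})/2\in\mathcal M$. Applying this repeatedly, we can write any point of the polytope as $t\xi_s+(1-t)\mu$, for a single odd $s$, some $\mu\in\mathcal M$ and some $t\in[0,1]$. Suppose that this point satisfies (11). Note that $\varphi$ is concave, and non-negative on $\mathcal M$.

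**Case I:** $s\ne s^*$. The two vectors differ in at least two coordinates, so
$$\varphi(\xi_s)\ge2c\cos(\pi/c)+2(4-c)\ge8-\pi^2/c>0 .$$
Concavity gives (10).

**Case II:** $s=s^*$. The point satisfies the cycle inequality for $s^*$ by (11). It satisfies all the others because $\xi_{s^*}$ and $\mu$ do. Hence it lies in $\mathcal M$, and (10) holds.

Finally, take $x=0$ and $X_e=-D_e\cos(\pi/c)$. This extends to a feasible point of LP-S which uses two labels per variable. It has $\varphi=0$. It violates (11), because $c(1-\cos(\pi/c))\le\pi^2/(2c)<2$. ∎

## 7 Discussion

We have shown that LP-S implies every covered constraint on every graph, and that for two labels it implies no other local constraint. For binary problems, one minimum cut therefore decides whether a local SOC constraint can ever improve on LP-S. With three or more labels the same question is coNP-complete. When the label set is unrestricted, an LP in the Sherali–Adams hierarchy dominates all the conic relaxations only on the graphs where it is already exact.

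Two questions remain open. For a fixed number of labels, our results determine the required level up to a constant factor on grids, but only qualitatively on general graphs. Also, the separations in section 5 can be small compared with the potentials, and we have not determined their largest possible size on a given graph.
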